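# Using multiple samples to learn mixtures from any exponential family

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ hidden distributions are observed through several samples whose mixing weights differ and are unknown. Lee, Gilad-Bachrach and Caruana proposed to learn from these differences. Their algorithms either preserve only the means of the components, or need disjoint supports and a classification oracle. We give an algorithm without these limitations. The components may come from any exponential family with bounded features. The base measure may be arbitrary and unknown, no separation is required, and two points per sample suffice. If the weights vary in all $K$ directions, the algorithm finds the posterior probabilities of the components, up to a well conditioned linear map. Its running time is linear in the dimension and quasi-polynomial in all other parameters. The earlier methods we know of are exponential in $K$ or in the norm of the natural parameters. Under either of two standard identifiability conditions we recover the components themselves. We also show that with $M<K$ distinct mixtures, statistical query algorithms have complexity $2^{\Omega(K-M)}/\mathrm{poly}(K)$.

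## 1 Introduction

Mixtures are studied in two traditions. In mixture modeling, points are feature vectors and there is a single sample. In topic modeling, there are many samples (documents) with different weights, but the points are symbols from a finite vocabulary. Lee, Gilad-Bachrach and Caruana [19] combined the two settings and argued that samples should not be pooled. Their Multi Sample Projection (MSP) algorithm projects onto the affine span of the sample means. Their Double Sample Clustering (DSC) algorithm repeatedly trains a classifier to tell two samples apart. Three questions remain:

(a) MSP keeps the distances between the means. Can we find a low dimensional map that keeps *all* the information a point carries about its component?

(b) DSC requires an oracle that competes with every union of clusters. Can the problem be solved efficiently without an oracle when $K$ is large?

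(c) DSC requires disjoint supports, and both algorithms require large samples. Can we handle overlapping components and short samples, as topic models do?

In this work we answer all three questions, in quasi-polynomial time, for components whose log-likelihood ratios are affine in the features. This is the assumption under which logistic regression succeeds when labels are available. The algorithm repeats MSP, each time on polynomials of the point and of the previous projection.

### 1.1 Definitions and Notations

The components $\theta_1,\dots,\theta_K$, $K\ge2$, are probability measures on the unit ball $X$ of $\mathbb R^n$. A *sample* is generated by drawing a weight vector $\Phi=(\phi_1,\dots,\phi_K)$ from an unknown distribution on the simplex, and then drawing independent points from $\sum_i\phi_i\theta_i$. Different samples are independent. The setting of [19], with $M$ fixed mixtures $D_1,\dots,D_M$, corresponds to choosing $\Phi$ uniformly from $M$ vectors.

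Let $\pi=\mathbb E\Phi$ and assume that all $\pi_i>0$. The pooled distribution is $D=\sum_i\pi_i\theta_i$, and expectations over $x$ are taken under $D$. The *posterior* is the probability vector $p(x)$ with $p_i=\pi_i\,d\theta_i/dD$. It contains everything that $x$ reveals about its component and about $\Phi$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms.

**Definition 1.** Let $G_{ij}=\mathbb E[\phi_i\phi_j]/(\pi_i\pi_j)$. The weights are *$\kappa$-diverse* if $G\succeq I/\kappa$ and $G_{ii}\le\kappa$ for all $i$.

Necessarily $\kappa\ge1$. The condition holds whenever $\mathbb E[\Phi\Phi^\top]\succeq I/\kappa$. Indeed, dividing by $\pi_i\le1$ preserves the lower bound, and $G_{ii}\le1/\pi_i\le1/\mathbb E\phi_i^2\le\kappa$. Thus $K$ mixtures with well conditioned weight vectors are diverse. No sample has to be dominated by one component.

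**Definition 2.** The components are *$B$-log-linear*, $B\ge1$, if for every $i\ne j$ there is a function $z(x)=\langle w,x\rangle+b$ with $\|w\|+|b|\le B$ that satisfies one of the following:

1. (*overlap*) $p_i=e^{z}p_j$ almost everywhere;
2. (*margin*) $z\ge1$ almost surely under $\theta_i$, and $z\le-1$ almost surely under $\theta_j$.

The algorithm is given $K$, $\kappa$ and $B$. Running times count arithmetic operations on reals, and an eigendecomposition is charged polynomial cost.

### 1.2 Examples

Let $h$ be any finite measure on $X$ and let $\theta_i(dx)\propto e^{\langle w_i,x\rangle}h(dx)$. These components are log-linear with $B=4\max_i\|w_i\|+\ln(1/\min_i\pi_i)+1$. The algorithm does not know $h$ and never computes a normalizing constant.

Taking $x$ to be a scaled vector of sufficient statistics gives many familiar cases. Ising models on arbitrary graphs have $B$ polynomial in the number of spins and the interaction strength, so low temperatures are allowed. The same holds for Markov random fields of bounded order. Gaussians with different covariances, all truncated to the same unknown bounded set, are also covered. Another example is a topic model in which words have feature vectors and topics are log-linear in those features [11]. Here the vocabulary may be infinite, and no word has to be seen twice.

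The second case of Definition 2 covers clusters of arbitrary shape that are pairwise separated with a margin. Table 1 summarizes our results. All proofs are in the appendix.

| Assumption, besides log-linearity | Points per sample | Result |
|---|---|---|
| Diverse weights | 2 | Posterior up to a linear map (Theorem 1) |
| Diverse weights, anchor regions | 2 | Posterior and components (Theorem 2) |
| Dirichlet weights, linearly independent components | 3 | Posterior and components (Theorem 2) |
| Only $M<K$ distinct mixtures | any | Lower bound exponential in $K-M$ (Theorem 3) |

*Table 1: The settings considered. The first three are solved in quasi-polynomial time.*

### 1.3 Comparison to prior art

With a single sample, even Gaussian mixtures are hard. General algorithms take time $n^{O(K)}$ times a dimension-free factor [5], and there is an $n^{\Omega(K)}$ statistical query lower bound [9]. Better exponents are known for special classes, such as separated mixtures with a common mean or a common covariance [4].

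With several samples, identifiability is well understood [16, 8]. The posterior is known to be a linear function of the Bayes optimal predictor of a point's sample [23, 8]. Similar statements hold for optimal contrastive predictors [26, 15]. These results start from a near-optimal predictor and do not bound the time needed to find one. Theorem 1 supplies such a bound for log-linear components.

If the weights are known, one can correct the logistic loss and solve a convex problem [21]. Searching for unknown weights over a net costs $\exp(\tilde O(K^2))$. Approximating the logistic function by a polynomial costs $\exp(\tilde O(B))$, already for two components [24]. Spectral methods for grouped data [2, 3, 25] need a feature map or kernel, fixed in advance, in which the means of the components are robustly linearly independent. Theorem 3 shows that a fixed feature map may need dimension $2^{\Omega(K)}$ to express the posterior on instances that we solve in quasi-polynomial time.

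The closest algorithm to ours is calibrated least squares [1], which also regresses on functions of its own predictions. Its analysis assumes a strongly monotone link whose inverse lies in a known linear span. In our problem the monotonicity constant can be exponentially small in $B$, and the inverse link is a logarithm in unknown coordinates. The stationarity condition that we reach is a form of low-degree multicalibration [14]. Stronger forms of calibration have costs exponential in $K$ [14] or in the inverse accuracy [13].

Our main technical contribution, Lemma 2, is that polylogarithmic degree already forces the predictor to be correct. Its proof uses Newman's polynomial [20], which was applied to intersections of halfspaces in [6, 18].

## 2 Overlapping components and the Iterated Multi Sample Projection (IMSP) algorithm

The algorithm maintains a map $f$ from $X$ to the unit ball of $\mathbb R^K$. Let $\Psi$ be any feature map and let $x,x'$ come from the same sample. They are independent given $\Phi$, and $\pi_i\mathbb E_{\theta_i}\Psi=\mathbb E[p_i\Psi]$. Therefore

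$$\mathbb E\big[\Psi(x)\Psi(x')^\top\big]=\mathbb E[\Psi p^\top]\;G\;\mathbb E[p\,\Psi^\top].\tag{1}$$

The range of this matrix is the span of the sample means of $\Psi$, which is the space used by MSP.

Call a $K\times K$ matrix $W$ *admissible* if $W^\top W=G/\kappa$. Its columns then have norm at most $1$, and $\|W^{-1}\|\le\kappa$. Factoring (1) reveals $\mathbb E[\Psi(Wp)^\top]$ for some admissible $W$. This is enough to regress $Wp$ on $\Psi$, although $p$ is never observed. We measure progress by

$$J(f)=\min_{W\text{ admissible}}\mathbb E\|f(x)-Wp(x)\|^2 .$$

Given $\epsilon\in(0,1)$, let $\ell\ge100$ be the least integer with $2^\ell\ge\max(K,\kappa,B^2,2/\epsilon)$, and set

$$\Lambda=2^\ell,\qquad d=10^5\ell^4,\qquad \nu=\Lambda^{-5d},\qquad\lambda=\Lambda^{-6d},\qquad N=\Lambda^{52d}.$$

We have not optimized these constants.

> **Algorithm 1: Iterated Multi Sample Projection (IMSP)**
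>
> **Inputs:** Samples of two points each, and $K,\kappa,B,\epsilon$.
>
> **Outputs:** A map $f:X\to\mathbb R^K$.
>
> **Algorithm:** Start with $f=0$ and repeat $1/\nu$ times:
>
> 1. Let $\Psi(x)=3^{-d/2}\,(1,x,f(x))^{\otimes d}$.
> 2. Draw $N$ new samples $(x,x')$. Let $\hat C$ be the average of $\Psi(x)\Psi(x)^\top$. Let $\hat H$ be the average of $\frac1{2\kappa}\big(\Psi(x)\Psi(x')^\top+\Psi(x')\Psi(x)^\top\big)$.
> 3. Find $\hat Y$ with $K$ columns such that $\hat Y\hat Y^\top$ is closest to $\hat H$ in Frobenius norm. This keeps the $K$ largest eigenvalues and replaces negative ones by zero.
> 4. Replace $f(x)$ by the projection of $\hat Y^\top(\hat C+\lambda I)^{-1}\Psi(x)$ onto the unit ball.

For the current $f$, fix a $W$ that attains $J(f)$ and define

$$R(f)=\mathbb E\big[\Psi(x)\,(Wp(x)-f(x))^\top\big].$$

This is the correlation between the residual and the polynomials of degree at most $d$ in $x$ and $f(x)$. A round makes progress whenever it is not tiny.

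**Lemma 1.** *With probability at least $1-2\Lambda^{-6d}$, a round replaces $f$ by a map $f'$ with $J(f')\le J(f)-\|R(f)\|_F^2+\nu$.*

The difficulty is to show that the iteration cannot stall at a wrong map. Let $q=W^{-1}f$. If $q$ were a probability vector, we could test the residual $p-q$ against $\ln p-\ln q$ and obtain a symmetrized Kullback–Leibler divergence. However, $W$ is unknown, so the algorithm cannot keep $q$ non-negative. Nor is the logarithm close to a polynomial of low degree.

We work instead with one pair of components at a time, using the identity

$$p_iq_j-p_jq_i=(p_i-q_i)q_j-(p_j-q_j)q_i.\tag{2}$$

When $R(f)$ is small, the right side is nearly orthogonal to low degree polynomials. The sign of the left side depends only on $q_i$, $q_j$ and the function $z$ of Definition 2. The other $K-2$ components have dropped out.

We then apply two tests. The first shows that $q_iq_j$ is extremely small where $|z|$ is large. A power of $q_iq_j$ therefore acts as a low degree cutoff to the thin slab where $|z|$ is polylogarithmic. In that slab $e^z$ is close to its Taylor polynomial, and the second test shows that $q_i$ and $q_j$ are in the right ratio. The cutoff is supplied by the algorithm's own prediction, which is why iterating helps.

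**Lemma 2.** *If $\|R(f)\|_F^2\le2\nu$, then $J(f)\le1/\Lambda$.*

Together the lemmas give the main result.

**Theorem 1 (IMSP Analysis).** *Assume that the components are $B$-log-linear and the weights are $\kappa$-diverse. Then:*

1. *IMSP uses $\exp\big(O(\log^5(K\kappa B/\epsilon))\big)$ samples of two points each. Its running time, and the time to evaluate its output at a new point, are at most*
$$n\cdot\exp\big(O(\log^5(K\kappa B/\epsilon))\big).$$
2. *With probability at least $1-\epsilon$ there is an admissible $W$ such that*
$$\mathbb E\|f(x)-Wp(x)\|^2\le\epsilon,\qquad\text{and hence}\qquad\mathbb E\|W^{-1}f(x)-p(x)\|^2\le\kappa^2\epsilon .$$

The theorem needs neither separation nor linear independence of the components. The density of any mixture with respect to $D$ is $\sum_i(\phi_i/\pi_i)p_i$. Estimating it for a new sample therefore becomes a linear problem in $K$ variables.

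## 3 Recovering the components

Removing the matrix $W$ requires an identifiability condition. For example, on a finite set with indicator features all positive distributions are log-linear, and non-negative matrix factorizations need not be unique. Topic modeling offers two standard conditions. Once IMSP has reduced the problem to $K$ dimensions, known algorithms apply under either one.

**Theorem 2.** *Under the assumptions of Theorem 1, in each of the following cases one can compute a map $\hat p$ that satisfies the stated bound with probability at least $0.9$, after relabeling the components.*

1. *(Anchor regions.) Let $0<\alpha\le1/(1000\kappa^3\sqrt K)$ and assume that $D(p_i\ge1-\alpha)\ge\beta>0$ for all $i$. Then $(\mathbb E\|\hat p-p\|^2)^{1/2}\le500\kappa^3\alpha$. This takes two points per sample and time $n\exp\big(O(\log^5(K\kappa B/(\alpha\beta)))\big)$.*
2. *(Dirichlet weights.) Let $\Phi$ be Dirichlet with parameter $a_0\pi$, where $a_0\ge0$ is known, and let $\kappa\ge\max(a_0+1,1/\min_i\pi_i)$. The value $a_0=0$ means that each sample comes from one component. Assume that $\|\sum_ic_i\theta_i\|_{L_1}\ge\sigma\|c\|$ for all $c\in\mathbb R^K$, with $\sigma>0$. Then $(\mathbb E\|\hat p-p\|^2)^{1/2}\le\epsilon$. This takes three points per sample and time $n\exp\big(O(\log^5(K\kappa B/(\sigma\epsilon)))\big)$.*

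Disjoint supports satisfy the first condition for every $\alpha$, with $\beta=\min_i\pi_i$. The second condition allows the components to overlap everywhere.

Suppose that $\hat p$ has error $\epsilon$. If we keep each pooled point with probability $\hat p_i(x)$, clipped to $[0,1]$, the points kept follow $\theta_i$ up to $O(\epsilon/\pi_i)$ in total variation. Any algorithm for a single member of the family can then be run on them. For example, combining the second case with [17] learns mixtures of $K$ bounded-width Ising models on arbitrary unknown graphs in quasi-polynomial time.

## 4 The number of different mixtures

DSC uses two mixtures, while diversity requires at least $K$. The next theorem shows that nearly $K$ are needed for computational reasons.

A *statistical query* with tolerance $\tau$ names a mixture $D_m$ and a function $h:X\to[-1,1]$, and receives $\mathbb E_{D_m}h$ up to $\pm\tau$. Call a vector valued map $f$ *sufficient* if $\mathbb E\|Af-p\|^2\le1/(4K^2)$ for some matrix $A$. IMSP returns a sufficient map when $\epsilon=1/(4K^2\kappa^2)$. So does any clustering with error at most $1/(8K^2)$, if the supports are disjoint.

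**Theorem 3.** *For $2\le M<K$ there are $2^{K-M}$ instances with the following properties. Each has $K$ disjoint, $3K$-log-linear components in dimension at most $2K$, and $M$ mixtures with linearly independent weights.*

1. *An algorithm that makes $T$ statistical queries with tolerance $\tau$ finds a sufficient $f:X\to\mathbb R^K$ for a random instance with probability at most $(T/\tau^2+2K)\,2^{-(K-M)}$. In contrast, $\mathrm{poly}(K)$ points identify the instance by exhaustive search.*
2. *For $M=2$, all instances have the same pooled distribution, and a fixed map into $\mathbb R^m$ is sufficient for at most $2m$ of them. The weights can be replaced by $2K$-diverse weights without changing $D$ or $p$.*

The proof uses the usual orthogonality argument for parities [7]. A superpolynomial lower bound for a singular noise matrix with three classes, without a margin assumption, was proved in [10].

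After the replacement in the second part, IMSP solves these instances in quasi-polynomial time. The pooled data reveal nothing about the instance, and a single projection needs exponentially many features.

## 5 Conclusions

When the weights vary in all directions, pairs of unlabeled points are enough to learn the posterior of any log-linear mixture, up to a linear map, in quasi-polynomial time. The base measure and the overlap between the components do not affect this. If the number of different mixtures falls short of $K$ by more than a polylogarithmic amount, no quasi-polynomial statistical query algorithm exists. Our constants are far from practical, and we do not know whether polynomial time is possible under the assumptions of Theorem 1.

## A Supplementary Material

We use throughout that $\|f\|$, $\|Wp\|$ and $\|\Psi\|$ are at most $1$.

### A.1 Proof of Lemma 1

Let $C=\mathbb E[\Psi\Psi^\top]$, $Y=\mathbb E[\Psi(Wp)^\top]$ and $R=R(f)$.

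*The exact regression.* The matrix $V^*=(C+\lambda I)^{-1}Y$ minimizes
$$\mathbb E\|V^\top\Psi-Wp\|^2+\lambda\|V\|_F^2 .$$
Let $J^*=\mathbb E\|V^{*\top}\Psi-Wp\|^2$. Comparing with $V=0$ gives $J^*\le1$.

Each coordinate of $f$ is $3^{d/2}$ times a coordinate of $\Psi$. Hence $f=V_0^\top\Psi$ for some $V_0$ with $\|V_0\|_F^2=3^dK$. For $V_1=V_0+R$ we have

$$\mathbb E\|V_1^\top\Psi-Wp\|^2=J(f)-2\|R\|_F^2+\mathbb E\|R^\top\Psi\|^2\le J(f)-\|R\|_F^2 .$$

Since $\|R\|_F\le2$, also $\lambda\|V_1\|_F^2\le4\lambda3^dK\le\nu/2$. Therefore

$$J^*\le J(f)-\|R\|_F^2+\nu/2.\tag{3}$$

*Estimation.* By (1), $\hat H$ has mean $H=YY^\top$. Both $\hat C$ and $\hat H$ are averages of $N$ independent matrices of Frobenius norm at most $1$. Let $\tau=\Lambda^{-23d}$. By Chebyshev's inequality, $\|\hat C-C\|_F\le\tau$ and $\|\hat H-H\|_F\le\tau$, except with probability $2/(N\tau^2)=2\Lambda^{-6d}$.

Put $H'=\hat Y\hat Y^\top$. Since $Y$ is a candidate in step 3, $\|H'-H\|_F\le2\tau$. This difference has rank at most $2K$, so $\|H'-H\|_*\le3K\tau$. By polar decomposition, $\|Y^\top\hat Y\|_*=\|H^{1/2}H'^{1/2}\|_*\ge\operatorname{tr}(H^{1/2}H'^{1/2})$. Minimizing over orthogonal matrices $O$ gives

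$$\min_O\|\hat Y-YO\|_F^2=\operatorname{tr}H'+\operatorname{tr}H-2\|Y^\top\hat Y\|_*\le\|H'^{1/2}-H^{1/2}\|_F^2\le\|H'-H\|_* .$$

The last step is the Powers–Størmer inequality [22], which holds for all positive semidefinite $H,H'$.

Take the minimizing $O$ and let $\hat V=(\hat C+\lambda I)^{-1}\hat Y$. Since $\|Y\|_F\le1$,

$$\|\hat V-V^*O\|_F\le\lambda^{-1}\sqrt{3K\tau}+\lambda^{-2}\tau\le\nu/6 .$$

The matrix $O^\top W$ is admissible. The point $O^\top Wp$ lies in the unit ball, so the projection in step 4 cannot increase the distance to it. Thus $J(f')\le(\sqrt{J^*}+\nu/6)^2\le J^*+\nu/2$. Combining this with (3) proves the lemma. ∎

### A.2 Proof of Lemma 2

Assume that $\|R(f)\|_F^2\le2\nu$. Let $q=W^{-1}f$, so that $\|q\|\le\kappa$, and let $\xi=\Lambda^{-2d}$.

Call $\langle c,(1,x,f(x))\rangle$ a *unit form* if $\|c\|\le1$. A product $s$ of at most $d$ unit forms equals $\langle c',\Psi\rangle$ for some $c'$ with $\|c'\|\le3^{d/2}$. Therefore, for every $i$,

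$$\big|\mathbb E[(p_i-q_i)s]\big|\le\kappa\,3^{d/2}\sqrt{2\nu}\le\xi.\tag{4}$$

We use the parameters

$$k=80\ell^2,\quad r=200\ell^2,\quad\rho=2^{-r},\quad g=2r\ell=400\ell^3,\quad\delta=9^{-g},\quad L=5g=2000\ell^3 .$$

They satisfy $L\le\sqrt\Lambda$, $\;e^{-L/2}\le\delta\le\rho/2$, and $\xi\le2^{-5kg}$.

Fix $i\ne j$ and take $z$ from Definition 2. In the margin case, replace $z$ by $Lz$. Since $B\le\sqrt\Lambda$, in both cases

$$\zeta=z/\Lambda,\qquad u=q_i/\kappa,\qquad v=q_j/\kappa$$

are unit forms with values in $[-1,1]$. Let $\mu=p_i+p_j$. All expectations in the next two lemmas carry the factor $\mu$, so we consider only points with $\mu>0$. Define

$$\omega=p_i/\mu,\qquad\Delta=\omega v-(1-\omega)u,\qquad t=|uv| .$$

Then $|\Delta|\le1$ and $t\le1$. The following hold almost everywhere.

- In the overlap case, $\omega=1/(1+e^{-z})$.
- In the margin case, either $z\ge L$ and $\omega=1$, or $z\le-L$ and $\omega=0$.
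- Consequently, in both cases, $z\ge L/2$ implies $\omega\ge1/2$ and $(1-\omega)/\omega\le\delta$.

For a polynomial $s(u,v,\zeta)$, let $|s|_1$ be the sum of the absolute values of its coefficients. By (2), $\mu\Delta=(p_i-q_i)v-(p_j-q_j)u$. Applying (4) to each monomial gives

$$\big|\mathbb E[\mu\Delta s]\big|\le2\xi\,|s|_1\qquad\text{whenever }\deg s<d.\tag{5}$$

**Lemma 3.** $\mathbb E\big[\mu\,t^k\,\mathbb I(|z|\ge L)\big]\le2\rho^k$.

*Proof.* We use a polynomial of Newman's type,

$$Q(\zeta)=\prod_{a=0}^{\ell}\Big(\frac{\zeta+2^{-a}}2\Big)^{2g}.$$

It is non-negative on $\mathbb R$. Its coefficients are non-negative and sum to at most $1$.

Let $\zeta\in[1/\Lambda,1]$. Every ratio $|\zeta-2^{-a}|/(\zeta+2^{-a})$ is at most $1$. For an $a$ with $2^{-a}\le\zeta\le2^{1-a}$, the ratio is at most $1/3$. Hence

$$Q(-\zeta)\le\delta\,Q(\zeta)\qquad\text{and}\qquad Q(\zeta)\ge2^{-2g(\ell+1)^2}\ge2^{-kg}.$$

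Let $Q_0=Q(L/\Lambda)\ge2^{-kg}$, and take the test polynomial

$$s=(z/L)^{4kr}\,\big(Q(\zeta)v-Q(-\zeta)u\big)\,(uv)^{2k}.$$

Its degree is $4kr+2g(\ell+1)+4k+1<d$. Since $\Lambda^{4kr}=2^{2kg}$, we have $(z/L)^{4kr}\le2^{2kg}$ and $|s|_1\le2\cdot2^{2kg}$. We bound $\Delta s$ from below in three regions.

*The region $|z|\le L/2$.* Here $(z/L)^{4kr}\le\rho^{4k}$ and $Q(\pm\zeta)\le Q(|\zeta|)\le Q_0$. So $\Delta s\ge-2\rho^{4k}Q_0$.

*The region $z\ge L/2$.* Let $\delta_1=(1-\omega)/\omega$ and $\delta_2=Q(-\zeta)/Q(\zeta)$. Both lie in $[0,\delta]$, and

$$\Delta s=(z/L)^{4kr}\;\omega\,Q(\zeta)\;(v-\delta_1u)(v-\delta_2u)\;t^{2k}.$$

If this is negative, then $v$ lies between $\delta_1u$ and $\delta_2u$. In that case $t\le\delta$, and both linear factors have absolute value at most $\delta$. So

$$\Delta s\ge-2^{2kg}\delta^{2k}\ge-2^{-4kg}\ge-2^{-3kg}Q_0\ge-\rho^{4k}Q_0 .$$

If $z\ge L$ and $t\ge\rho$, then $|v|\ge\rho\ge2\delta$. Both linear factors then have the sign of $v$ and absolute value at least $\rho/2$. Also $Q(\zeta)\ge Q_0$. So $\Delta s\ge Q_0\rho^{2k+2}/8$.

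*The region $z\le-L/2$.* Exchanging $i$ and $j$ sends $(z,u,v,\omega)$ to $(-z,v,u,1-\omega)$. This changes the signs of both $\Delta$ and $s$, so the same bounds hold.

Let $\mathcal E$ be the event $\{|z|\ge L,\ t\ge\rho\}$. Combining the three regions with (5),

$$\tfrac18Q_0\rho^{2k+2}\,\mathbb E[\mu\,\mathbb I_{\mathcal E}]\le4\xi\,2^{2kg}+2\rho^{4k}Q_0\le3\rho^{4k}Q_0 .$$

The last step uses $\rho^{4k}Q_0\ge2^{-2kg}$ and $\xi\le2^{-5kg}$. Thus $\mathbb E[\mu\,\mathbb I_{\mathcal E}]\le24\rho^{2k-2}\le\rho^k$. Points with $t<\rho$ contribute at most another $\rho^k$ to the expectation in the lemma. ∎

**Lemma 4.** $\mathbb E\,\big|q_iq_j(p_iq_j-p_jq_i)\big|\le\Lambda^{-97}$.

*Proof.* Let $P$ be the Taylor polynomial of $e^{z/2}$ at $0$, of degree $6L$. For $|z|\le L$,

$$|P(z)-e^{z/2}|\le\sum_{a>6L}\Big(\frac{eL}{2a}\Big)^a\le2^{-6L}.$$

As a polynomial in $\zeta$, it has $|P|_1\le\sum_{a\le6L}(\Lambda/2)^a/a!\le\Lambda^{6L}$. Take

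$$s=\big(P(z)v-P(-z)u\big)(uv)^k .$$

Then $\deg s<d$ and $|s|_1\le2\Lambda^{6L}$. Since $k$ is even, $(uv)^k=t^k$.

Points with $|z|<L$ occur only in the overlap case, where $e^{z/2}v-e^{-z/2}u=2\cosh(z/2)\,\Delta$. At such points
$$\Delta s\ge2\Delta^2t^k-2\cdot2^{-6L}.$$
At points with $|z|\ge L$,
$$\Delta s\ge-2\Lambda^{6L}t^k\ge2\Delta^2t^k-4\Lambda^{6L}t^k .$$
By (5) and Lemma 3,

$$\mathbb E[\mu\Delta^2t^k]\le2^{-6L}+\Lambda^{6L}(2\xi+4\rho^k).$$

We have $\Lambda^{6L}=2^{12000\ell^4}$, $\;\xi\le\rho^k=2^{-16000\ell^4}$, and $2^{-6L}=2^{-12000\ell^3}=\Lambda^{-150k}$. The right side is therefore at most $2\Lambda^{-150k}$.

Since $\mathbb E\mu\le1$ and $|\Delta|^k\le\Delta^2$, Hölder's inequality gives

$$\mathbb E[\mu|\Delta|t]\le\big(\mathbb E[\mu\Delta^2t^k]\big)^{1/k}\le\Lambda^{-100}.$$

The quantity in the lemma equals $\kappa^3\,\mathbb E[\mu|\Delta|t]$. ∎

Lemma 4 says that $q$ is nearly proportional to $p$ on the coordinates where $q$ is not small. It remains to show that $q$ does not miss coordinates on which $p$ is large.

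*Proof of Lemma 2.* Let $\eta=\Lambda^{-10}$. Call a point *good* if

$$\Big|1-\sum_iq_i\Big|\le\eta\qquad\text{and}\qquad|q_iq_j(p_iq_j-p_jq_i)|\le\eta^3\ \text{ for all }i,j .$$

Since $1-\sum_iq_i=\sum_i(p_i-q_i)$, inequality (4) gives

$$\mathbb E\Big(1-\sum_iq_i\Big)^2\le K(1+K\kappa)\xi\qquad\text{and}\qquad|\mathbb E\langle q-p,q\rangle|\le K\kappa\xi.\tag{6}$$

By (6), Lemma 4 and Markov's inequality, a point is good except with probability $\Lambda^{-60}$.

At a good point let $I=\{i:|q_i|\ge\eta\}$ and $a=\sum_{i\notin I}p_i$. Then $|\sum_{i\in I}q_i-1|\le(K+1)\eta\le1/2$, so $\sum_{i\in I}q_i^2\ge1/(4K)$. For $i,j\in I$ we have $|p_iq_j-p_jq_i|\le\eta$. Summing over $j\in I$ gives $|p_i-(1-a)q_i|\le3K\eta$, that is,

$$|(q_i-p_i)-a\,q_i|\le3K\eta\qquad(i\in I).$$

For $i\notin I$ we have $(q_i-p_i)q_i\ge-p_i\eta$ and $|q_i-p_i|\le\eta+p_i$. Summing over all $i$,

$$\langle q-p,q\rangle\ge\frac a{4K}-4K^2\kappa\eta,\qquad\|q-p\|_1\le2K\kappa\,a+4K^2\eta .$$

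Eliminating $a$,

$$\|q-p\|_1-8K^2\kappa\,\langle q-p,q\rangle\le36K^4\kappa^2\eta\le36\Lambda^{-4}.$$

At every point, good or not, the left side is at most $4\Lambda^3$. This is because $\|q-p\|_1\le2K\kappa$ and $\langle q-p,q\rangle\ge-\|p\|^2/4\ge-1/4$. Taking expectations and using (6),

$$\mathbb E\|q-p\|_1\le8\Lambda^5\xi+36\Lambda^{-4}+4\Lambda^{-57}\le\frac1{2\Lambda}.$$

Finally, $\|f-Wp\|\le2$ and $\|f-Wp\|=\|W(q-p)\|\le\|q-p\|_1$. Hence $J(f)\le2\,\mathbb E\|q-p\|_1\le1/\Lambda$. ∎

### A.3 Proof of Theorem 1

1. The algorithm uses $N/\nu=\Lambda^{57d}=2^{O(\ell^5)}$ samples, and $\ell=O(\log(K\kappa B/\epsilon))$. The vectors $\Psi(x)$ never have to be written down. Each round works in the span of the $2N$ lifted points of that round, and needs only the inner products
$$\langle\Psi(x),\Psi(y)\rangle=3^{-d}\big(1+\langle x,y\rangle+\langle f(x),f(y)\rangle\big)^d .$$
The new map is stored as $K$ linear combinations of these lifted points. To evaluate it at a point, we pass that point through all the rounds so far. The total cost is $n\Lambda^{O(d)}$.

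2. By the union bound, the conclusion of Lemma 1 holds in all rounds except with probability $2\Lambda^{-d}\le\epsilon$. In that event no round increases $J$ by more than $\nu$. By Lemma 2, a round that starts with $J>1/\Lambda$ decreases $J$ by more than $\nu$. Initially $J\le1$, so $J\le1/\Lambda$ at some time during the $1/\nu$ rounds. From then on $J\le1/\Lambda+\nu\le\epsilon$. ∎

### A.4 Proof of Theorem 2

**Anchor regions.** We use the following consequence of [12, Theorem 3]. Let $W$ be a $K\times K$ matrix with columns of norm at most $1$ and $\|W^{-1}\|\le\kappa$, and let $\eta<1/(324\kappa^3\sqrt K)$. Suppose that every point of a finite set is within $\eta$ of the convex hull of the columns, and that every column is within $\eta$ of some point of the set. Then the successive projection algorithm finds all columns to accuracy $81\kappa^2\eta$, up to order, in polynomial time.

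Let $N'=\lceil\beta^{-1}\ln(100K)\rceil$. Run IMSP with accuracy $\alpha^2/(100N')$, and draw $N'$ new points from $D$. With probability at least $0.97$, three things hold: IMSP succeeds, all the new points satisfy $\|f-Wp\|\le\alpha$, and for each $i$ one of them has $p_i\ge1-\alpha$.

The images of these points under $f$ then satisfy the hypothesis above with $\eta=3\alpha$. We obtain $\hat W$ whose columns are within $243\kappa^2\alpha$ of those of $W$. Thus $\|\hat W-W\|\le1/(2\kappa)$ and $\|\hat W^{-1}\|\le2\kappa$. For $\hat p=\hat W^{-1}f$,

$$(\mathbb E\|\hat p-p\|^2)^{1/2}\le2\kappa\,(\alpha+243\kappa^2\alpha)\le500\kappa^3\alpha .$$

**Dirichlet weights.** We use the moment method of [2, 3] in the following form. Suppose that three random vectors in the unit ball of $\mathbb R^K$ are independent given $\Phi$, each with conditional mean $\sum_i\phi_im_i$, where $\Phi$ is Dirichlet with known $a_0$. Their cross moments give $\sum_i\pi_im_i^{\otimes2}$ and $\sum_i\pi_im_i^{\otimes3}$. From independent copies of the triple, all $m_i$ and $\pi_i$ can be found to accuracy $\eta$, up to order, with probability $0.99$. The cost is polynomial in $K$, $a_0+1$, $1/\min_i\pi_i$, $1/\eta$ and the inverse of the least singular value of $(m_1,\dots,m_K)$.

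Here $G=(a_0\mathbf 1\mathbf 1^\top+\operatorname{diag}(1/\pi))/(a_0+1)$, so the weights are $\kappa$-diverse. Run IMSP with accuracy $\epsilon_0$. For a unit vector $c$,

$$\big(\mathbb E\langle c,p\rangle^2\big)^{1/2}\ge\mathbb E|\langle c,p\rangle|=\Big\|\sum_ic_i\pi_i\theta_i\Big\|_{L_1}\ge\sigma/\kappa .$$

Let $Z=\mathbb E[fp^\top]$ and $F=\mathbb E[ff^\top]$. Since $f$ is within $\sqrt{\epsilon_0}$ of $Wp$ in $L_2$, the least singular value of $Z$ is at least $\sigma^2/\kappa^3-\sqrt{\epsilon_0}$. Likewise, that of $F^{1/2}$ is at least $\sigma/\kappa^2-\sqrt{\epsilon_0}$. Note that $\sigma\le1$, and choose $\sqrt{\epsilon_0}=\epsilon\sigma^2/(10\kappa^3)$. Both lower bounds are then inverse polynomial.

The columns of $Z$ are $\pi_im_i$, where $m_i=\mathbb E_{\theta_i}f$. So the least singular value of $(m_1,\dots,m_K)$ is at least that of $Z$. Applying the moment method to the images of new triples under $f$ estimates $Z$ to any inverse polynomial accuracy. The matrix $F$ is estimated directly.

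The best linear predictor of $p$ from $f$ is $Z^\top F^{-1}f$. Its $L_2$ error is at most that of $W^{-1}f$, which is at most $\kappa\sqrt{\epsilon_0}\le\epsilon/2$. Since $\|F^{-1}\|$ is polynomially bounded, our estimates determine $Z^\top F^{-1}$ to within $\epsilon/2$ in operator norm. This gives $\hat p$. ∎

### A.5 Proof of Theorem 3

In this subsection let $k=K-M+1\ge2$. Let $U$ be the uniform distribution on $s\in\{\pm1\}^{2k}$, embedded in the unit ball as $x=s/\sqrt{2k}$. Arrange the coordinates in $k$ pairs. An instance is indexed by a set $S$ that contains one coordinate from each pair, and takes the second coordinate an even number of times. There are $2^{k-1}=2^{K-M}$ such sets, and any two have a symmetric difference of size at least $4$.

Let $N_S$ be the number of coordinates in $S$ that equal $-1$. For $i=0,\dots,k$, let $\theta_i$ be $U$ conditioned on $N_S=i$. Define

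$$c_i=\frac{(-1)^i(i+1)}{k+1},\qquad y_S=c_{N_S}=\frac{1+N_S}{k+1}\prod_{a\in S}s_a .$$

The function $y_S$ is a combination of the parities on $S$ and on the sets $S\setminus\{a\}$. Hence the functions $y_S$ have mean zero and are pairwise orthogonal under $U$. Also $|y_S|\le1$ and $\mathbb E_Uy_S^2\ge(\mathbb E_U|y_S|)^2\ge1/4$.

The first two mixtures are $D_1=(1+y_S)U$ and $D_2=(1-y_S)U$. Their weights are $\binom ki2^{-k}(1\pm c_i)$. The remaining $M-2$ components are point masses at new coordinate vectors, and each is a mixture by itself. The $M$ weight vectors are linearly independent.

For $i<j\le k$, the function $\sum_{a\in S}s_a-(k-2i-1)$ separates $\theta_i$ from $\theta_j$ as in Definition 2. A point mass on coordinate $m$ is separated from every other component by $2x_m-1$. In both cases $\|w\|+|b|\le3K$.

Suppose that $f:X\to\mathbb R^m$ is sufficient for $S$. On the cube we have $y_S=\sum_ic_ip_i$ and $D=(2/M)U$. Some linear combination of the coordinates of $f$ is therefore within squared distance
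$$\frac M2\cdot K\cdot\frac1{4K^2}\le\frac18$$
of $y_S$ in $L_2(U)$. So the span of these coordinates captures at least half of the squared norm of $y_S$. By orthogonality, a space of dimension $m$ can do this for at most $2m$ sets $S$.

1. Fix the random choices of the algorithm. Answer each query to $D_1$ or $D_2$ by $\mathbb E_Uh$, and answer the other queries exactly. The queries and the output are then independent of $S$. An answer is invalid for $S$ only if $|\mathbb E_U[hy_S]|>\tau$. By Bessel's inequality this happens for at most $\tau^{-2}$ sets per query. The output is sufficient for at most $2K$ sets. For every other $S$, the answers are valid and the algorithm fails. On the other hand, $\mathbb E_{D_1}y_{S'}$ is at least $1/4$ if $S'=S$ and is zero otherwise. By Hoeffding's inequality and the union bound, $O(K)$ points from $D_1$ identify $S$.

2. For $M=2$ we have $D=U$ in every instance, and the claim about fixed maps was proved above. To make the weights diverse, index the components by $1,\dots,K$ and let $A=\frac12I+\frac1{2K}\mathbf 1\mathbf 1^\top$. With probability $\lambda_j=\sum_i\pi_iA_{ij}\ge1/(2K)$, use the weights $\phi_i=\pi_iA_{ij}/\lambda_j$. Their mean is still $\pi$, so $D$ and $p$ do not change. Now $G=A\operatorname{diag}(1/\lambda_j)A\succeq A^2\succeq I/4$, and $G_{ii}\le2K\sum_jA_{ij}^2\le2K$. ∎
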